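# A Calibrated Adaptive Epsilon-Net Estimator: Oracle Inequalities for Doubly Robust Losses Beyond the Product Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The oracle inequality of van der Laan and Dudoit (2003) for the adaptive ε-net estimator contains a term for estimating a nuisance parameter in the loss. For doubly robust losses, the standard bound on this term is a product of two squared estimation errors. We improve it for losses built from a bounded doubly robust pseudo-outcome, including regression with missing outcomes and treatment effect estimation.

Suppose that the two nuisance functions lie in classes with supremum norm entropies $O(\varepsilon^{-p})$ and $O(\varepsilon^{-q})$, where $p\le q$. For squared error we prove an oracle inequality with leading constant one. Its nuisance term has order $1/n$ if $p<2$, and $n^{-2(p+q)/(p(q+2))}$ if $p>2$. This beats the product rate by a power of $n$ whenever $p<q$ and $pq>4$. The candidates are arbitrary bounded functions, the covariate distribution is unrestricted, and the estimator adapts over a finite list of nuisance classes. In the missing outcome model we prove matching lower bounds, in the worst case over classes with the given entropies.

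## 1 Introduction

### 1.1 The estimation problem.

We observe $n\ge2$ independent copies $O_1,\dots,O_n$ of $O\sim P_0$. The parameter $\psi_0$ minimizes the expectation of a loss $L(O,\psi\mid\eta_0)$, which involves an unknown nuisance parameter $\eta_0$. Write

$$d(\psi)=\int \{L(O,\psi\mid\eta_0)-L(O,\psi_0\mid\eta_0)\}\,dP_0(O).$$

Van der Laan and Dudoit (2003) cover subspaces $\Psi_s$ by nets $\Psi_{s,\varepsilon}$ of size $N_s(\varepsilon)$. They minimize an estimated risk over each net, and choose among $K(n)$ pairs $(s,\varepsilon)$ by cross-validation. Put $B_0(s,\varepsilon)=\min_{\Psi_{s,\varepsilon}}d$. For quadratic losses, fixed validation proportions and known $\eta_0$, their Theorem 9 gives a risk bound of the form

$$(1+\delta)\min_{s,\varepsilon}\Big\{B_0(s,\varepsilon)+C_\delta\frac{1+\log N_s(\varepsilon)}n\Big\}+C_\delta\frac{\log K(n)}n. \tag{1}$$

When $\eta_0$ is estimated, further terms appear. Among them is $r_1(n)^2$, the squared normalized bias of the estimated loss. It can dominate (1) when the nuisance parameter is more complex than $\psi_0$. We ask how small the nuisance term can be made.

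### 1.2 Results.

In a doubly robust loss the nuisance functions come in pairs, such as an inverse propensity score and an outcome regression. Suppose that their classes have supremum norm entropy exponents $p\le q$, where $q=\infty$ means no restriction. Inserting the usual estimation rates into the product bound gives the nuisance term

$$n^{-2/(2+p)-2/(2+q)}. \tag{2}$$

Theorem 1 and Corollary 1 replace it by

$$\rho_n^2(p,q)=\begin{cases}n^{-1},&p<2,\\ n^{-1}\log^2n,&p=2,\\ n^{-2(p+q)/(p(q+2))},&p>2,\end{cases} \tag{3}$$

where the last expression means $n^{-2/p}$ if $q=\infty$. For example:

| $(p,q)$ | product rate (2) | new rate (3) |
|---|---|---|
| $(1,\infty)$ | $n^{-2/3}$ | $n^{-1}$ |
| $(3,6)$ | $n^{-13/20}$ | $n^{-3/4}$ |
| $(4,\infty)$ | $n^{-1/3}$ | $n^{-1/2}$ |

Thus, if either member of each pair has exponent below two, an inequality of the form (1) holds as though $\eta_0$ were known. For squared error its leading constant is one. Theorem 2 treats bounded losses that are affine in the pseudo-outcome.

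Theorem 3 concerns squared error with missing outcomes. It shows that (3) is optimal given the entropies alone, apart from the logarithms at $p=2$. For arbitrary entropy functions, one below the other, our bound is optimal up to a factor $\log^2n$ and the selection term $\log K(n)/n$. Proposition 1 shows that the supremum norm cannot be replaced by the $L_2$ norm.

The estimator validates sequentially instead of cross-validating. It forecasts the two nuisance functions jointly, one observation at a time. Each forecast is calibrated against the other forecast and against the nets for the other function. As with the original ε-net estimator, all net points are enumerated, and we make no claim of computational efficiency.

### 1.3 Earlier work.

Second-order nuisance terms for function-valued parameters were developed by Foster and Syrgkanis (2023) and Kennedy (2023). Lan and Syrgkanis (2024) combine them with leading constant one for finitely many treatment effect models. Corollary 2 shows that our estimator also retains the product bound in $L_4$ norms.

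For real-valued functionals, product bounds are optimal when only the errors of preliminary estimators are known (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2024). Here we also have nets for the nuisance classes. For Hölder classes, higher-order methods can be faster than (3) under conditions on the covariate distribution (Robins et al., 2008; Kennedy et al., 2024). They use more than entropy.

Fitting a nuisance function in order to remove bias is an established idea. It appears in targeted nuisance estimation (van der Laan, 2014), balanced policy learning (Kallus, 2018), and multicalibration against a class of propensity scores (Kim et al., 2022). Two works are closest to ours. Hirshberg and Wager (2021) obtain root-$n$ estimators of linear functionals from a Donsker condition on the regression, without modelling the weights. Gu (2026) uses adversarial moment calibration to sharpen error bounds in the partially linear model. We claim no priority for real-valued parameters. Our contribution is the fast-rate oracle inequality for arbitrary candidate functions, its adaptive dependence on both entropies, and the optimality of that dependence.

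The proofs use defensive forecasting (Vovk, Takemura and Shafer, 2005), chaining, and the multiplicative weights of Cesa-Bianchi, Mansour and Stoltz (2007) and Gaillard, Stoltz and van Erven (2014). Obtaining leading constant one from a linearized loss follows Wintenberger (2017). The lower bound perturbs both nuisance functions together, as in Robins et al. (2009).

## 2 Loss functions indexed by a nuisance parameter.

Let $W$ be a function of $O$, and let $V$ be a function of $W$. The norm $\|\cdot\|_r$ is that of $L_r(P_W)$, and $\|\cdot\|_\infty$ is the supremum norm. All functions are measurable.

The nuisance parameter consists of $2m$ functions $\eta_{0a}(W)\in[0,1]$, grouped in $m$ pairs. The partner of the index $a$ is denoted by $a'$. The following identities are assumed for all $x\in[0,1]^{2m}$, under a regular conditional distribution of $O$ given $W$.

**A1.** There are known residuals $e_a(O,x)\in[-1,1]$ and a known $c\in(0,1]$ such that

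$$E[e_a(O,x)\mid W]=\mu_a(W)\{\eta_{0a}(W)-x_a\}.$$

The functions $\mu_a=\mu_{a'}$ may be unknown, and take values in $[c,1]$.

**A2.** There is a known pseudo-outcome $T(O,x)$, with $|T|\le M$ for a known $M\ge1$, such that

$$E[T(O,x)\mid W]=\theta_0(W)+\sum_{\{a,a'\}}\kappa_a\mu_a(W)\{x_a-\eta_{0a}(W)\}\{x_{a'}-\eta_{0a'}(W)\}.$$

Here $|\theta_0|\le1$, and the constants $\kappa_a=\kappa_{a'}$ satisfy $|\kappa_a|\le M$.

This is a conditional form of the mixed bias property of Rotnitzky, Smucler and Robins (2021).

**Example 1 (Missing outcomes).** Let $O=(W,A,AY)$, with $A\in\{0,1\}$ and $Y\in[0,1]$. Assume $g_0(W)=P(A=1\mid W)\ge c$, and put $Q_0(W)=E[Y\mid W,A=1]$. Take $\eta_0=(c/g_0,Q_0)$ and

$$e_1=c-Ax_1,\qquad e_2=A(Y-x_2),\qquad T=x_2+x_1e_2/c.$$

Then A1 and A2 hold with $\mu_a=g_0$, $\kappa_a=-1/c$ and $\theta_0=Q_0$.

**Example 2 (Treatment effects).** Let $O=(W,A,Y)$, with $Y\in[0,1]$ and $c\le g_0\le1-c$. Apply Example 1 to $A$ and to $1-A$, and subtract the two pseudo-outcomes. Then $m=2$ and $\theta_0(W)=E[Y\mid W,A=1]-E[Y\mid W,A=0]$.

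**Example 3 (Conditional covariance).** For $A,Y\in[0,1]$, take $e_1=A-x_1$, $e_2=Y-x_2$ and $T=e_1e_2$. Then $\mu_a=\kappa_a=1$ and $\theta_0(W)=\operatorname{Cov}(A,Y\mid W)$.

We consider two kinds of loss. The *squared error loss* is

$$L(O,\psi\mid\eta)=\{T(O,\eta(W))-\psi(V)\}^2,\qquad |\psi|\le1.$$

For it, $\psi_0(V)=E[\theta_0(W)\mid V]$ and $d(\psi)=\|\psi-\psi_0\|_2^2$. An *affine loss* has the form

$$L(O,\psi\mid\eta)=L_0(W,\psi)+L_1(W,\psi)\,T(O,\eta(W)),\qquad |L_0|,|L_1|\le1,$$

with known $L_0,L_1$. Here $\psi_0$ minimizes the risk over a space containing all candidates. Affine losses include every $[0,1]$-valued loss for a binary outcome missing at random, and the negative value of a treatment rule up to a constant.

These losses form a subclass of those allowed by van der Laan and Dudoit. In particular, we do not treat censoring that depends on time-varying covariates.

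## 3 The calibrated adaptive epsilon-net estimator.

### 3.1 The nets.

Let $\Psi_{s,\varepsilon}$, $(s,\varepsilon)\in\mathcal A_n$, be finitely many finite sets of candidates. We enumerate their elements, with repetitions across sets, as $\psi_k$.

Put $J=\lceil\log_2n\rceil$. A *chain* is a sequence $\Gamma_0=\{0\},\Gamma_1,\dots,\Gamma_J$ of nonempty finite sets of $[0,1]$-valued functions of $W$. Each $\eta\in\Gamma_j$, $j\ge1$, must have a designated parent $\eta^-\in\Gamma_{j-1}$ with

$$\|\eta-\eta^-\|_\infty\le2^{1-j}.$$

Supremum norm $2^{-j}$-nets chosen inside a class form a chain. If finite nets exist only up to some level, we repeat the last one. A single function, repeated at all levels $j\ge1$, also gives a chain.

Fix a nonempty finite list of chains $(\Gamma_{t,j})_j$, $t\in\mathcal T$. Define

$$H_{t,j}=\log|\Gamma_{t,j}|,\qquad K=K(n)=|\mathcal A_n|+(J+1)|\mathcal T|\ge3.$$

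For a candidate $\psi_k$ taken from $\Psi_{s,\varepsilon}$, let $\Lambda_k=\log N_s(\varepsilon)+\log K$. Then $\Lambda_k\ge1$ and $\sum_ke^{-\Lambda_k}\le1$.

### 3.2 Weighting the candidates.

At step $i$ we choose a forecast $x_i\in[0,1]^{2m}$ from $O_1,\dots,O_{i-1}$ and $W_i$, by the rule in Section 3.3. We then put $T_i=T(O_i,x_i)$ and $e_{ia}=e_a(O_i,x_i)$.

Given rates $0<\gamma_k\le1/(8M)$, define probability weights on the candidates by

$$v_{ik}\ \propto\ \gamma_ke^{-\Lambda_k}\prod_{l<i}(1+\gamma_kz_{lk}),$$

where the scores $z_{ik}$ are as follows.

For squared error, let

$$\bar\psi_i=\sum_kv_{ik}\psi_k,\qquad h_{ik}=\psi_k-\bar\psi_i,\qquad z_{ik}=h_{ik}(W_i)\{T_i-\bar\psi_i(W_i)\},$$

regarding functions of $V$ as functions of $W$. The estimator is $\hat\psi=n^{-1}\sum_i\bar\psi_i$.

For an affine loss, let

$$f_{ik}=\sum_lv_{il}L_0(\cdot,\psi_l)-L_0(\cdot,\psi_k),\qquad h_{ik}=\sum_lv_{il}L_1(\cdot,\psi_l)-L_1(\cdot,\psi_k),$$

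and $z_{ik}=f_{ik}(W_i)+h_{ik}(W_i)T_i$. The estimator is randomized: it equals $\psi_k$ with probability $n^{-1}\sum_iv_{ik}$.

In both cases the function $h_{ik}$ is determined by $O_1,\dots,O_{i-1}$. Moreover $|h_{ik}|\le2$, $|\gamma_kz_{ik}|\le1/2$ and $\sum_kv_{ik}z_{ik}=0$. By the last identity, $\sum_ke^{-\Lambda_k}\prod_{l\le i}(1+\gamma_kz_{lk})$ does not depend on $i$, so it is at most one. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, it follows that

$$\sum_iz_{ik}\le\frac{\Lambda_k}{\gamma_k}+\gamma_k\sum_iz_{ik}^2\qquad\text{for every }k. \tag{4}$$

### 3.3 Forecasting the nuisance parameter.

For each component $a$ we introduce a finite collection of bets on the residual $e_a$. A bet $\tau$ has a stake $\phi_{i\tau}(w,x)$ and a cost $\ell_\tau$. There are three types.

| type | stake $\phi_{i\tau}(w,x)$ | cost $\ell_\tau$ |
|---|---|---|
| I | $\pm2^{-\nu}\sqrt{\ell_\tau}\;h_{ik}(w)\,2^{j-1}(\eta-\eta^-)(w)$ | $\Lambda_k+H_{t,j}$ |
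| II | $\pm2^{-\nu}\sqrt{\ell_\tau}\;h_{ik}(w)\,x_{a'}$ | $\Lambda_k$ |
| III | $c\,\{\eta(w)-x_a\}^{r-1}$ | $H_{t,j}$ |

There is one bet for each choice of the sign and of the indices occurring in its row. Here $k$ is a candidate, $\nu\in\{0,\dots,J\}$, $r\in\{2,4\}$, $t\in\mathcal T$ and $\eta\in\Gamma_{t,j}$. The level satisfies $1\le j\le J$ for type I and $0\le j\le J$ for type III.

The capital of a bet on $e_a$ is

$$G_{0\tau}=e^{-\ell_\tau},\qquad G_{i\tau}=G_{i-1,\tau}\{1+e_{ia}\tanh\phi_{i\tau}(W_i,x_i)\}>0.$$

Summing over the bets on $e_a$, put

$$S_{ia}(x)=\sum_\tau G_{i-1,\tau}\tanh\phi_{i\tau}(W_i,x).$$

Let $\Pi$ be the Euclidean projection onto $[0,1]^{2m}$. By Brouwer's theorem, the continuous map $x\mapsto\Pi(x+S_i(x))$ has a fixed point. We take $x_i$ to be the lexicographically smallest one. This choice is measurable, because the fixed point set is compact and has closed graph as a function of the finitely many coefficients of $S_i$. The fixed point property gives

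$$S_{ia}(x_i)(u-x_{ia})\le0\qquad\text{for all }a\text{ and all }u\in[0,1]. \tag{5}$$

## 4 Finite sample results for the calibrated estimator.

In this section $C$ and $\lesssim$ involve constants that depend only on $c$, $M$ and $m$.

**Definitions.** For $r\in\{2,4\}$, define $\omega_{a,r}$ by

$$\omega_{a,r}^r=\min_{t,j}\ \min_{\eta\in\Gamma_{t,j}}\Big\{\|\eta-\eta_{0a}\|_r^r+\frac{H_{t,j}+\log K}{n}\Big\}.$$

Let

$$R^{(a)}=\min_{t,j}\ \min_{\eta\in\Gamma_{t,j}}\Big\{\sum_{l=1}^j2^{-l}\sqrt{\frac{H_{t,l}}n}+\min\big(\|\eta-\eta_{0a}\|_\infty\,\omega_{a',2},\ \|\eta-\eta_{0a}\|_4\,\omega_{a',4}\big)\Big\},$$

and

$$R_n=\sum_{\{a,a'\}}\min\big(R^{(a)},R^{(a')}\big).$$

In $R^{(a)}$, the estimation error for $\eta_{0a'}$ is multiplied only by an *approximation* error for $\eta_{0a}$. The level $j$ can therefore be much finer than the accuracy with which $\eta_{0a}$ can be estimated. This is the source of the improvement over (2).

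### 4.1 Bias of the pseudo-outcomes.

**Lemma 1.** *Assume A1. For every bet $\tau$ on $e_a$, writing $\phi_i=\phi_{i\tau}(W_i,x_i)$,*

$$\sum_iE\,\phi_ie_{ia}\le\ell_\tau+4\log K+\frac12\sum_iE\,\phi_i^2.$$

**Proof.** The bets on $e_a$ have total initial capital at most $2K^2+4K\le K^4$. Given the past and $W_i$, the expected increment of their total capital is

$$S_{ia}(x_i)\,\mu_a(W_i)\{\eta_{0a}(W_i)-x_{ia}\}.$$

This is nonpositive by (5). Hence $EG_{n\tau}\le K^4$, and Jensen's inequality gives

$$E\log(G_{n\tau}/G_{0\tau})\le\ell_\tau+4\log K.$$

For $|u|\le1$ and every real $\phi$, convexity gives

$$e^{\phi u}\le\cosh\phi+u\sinh\phi\le e^{\phi^2/2}(1+u\tanh\phi).$$

Thus $\log(G_{n\tau}/G_{0\tau})\ge\sum_i(\phi_ie_{ia}-\phi_i^2/2)$. ∎

The lemma puts no restriction on the size of the stakes. This is why only square roots of entropies appear in the sum in $R^{(a)}$.

**Lemma 2.** *Assume A1. For each $a$ and $r\in\{2,4\}$,*

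$$\sum_iE|x_{ia}-\eta_{0a}(W_i)|^r\lesssim n\,\omega_{a,r}^r.$$

**Proof.** Fix $\eta\in\Gamma_{t,j}$. Put $D_i=\eta(W_i)-x_{ia}$ and $\Delta_i=(\eta-\eta_{0a})(W_i)$. For the type III stake $\phi_i=cD_i^{r-1}$, assumption A1 gives

$$E\phi_ie_{ia}=cE\,\mu_a(W_i)D_i^{r-1}(D_i-\Delta_i)\ge c^2ED_i^r-cE|D_i|^{r-1}|\Delta_i|.$$

Also $\phi_i^2\le c^2D_i^r$, since $|D_i|\le1$. Lemma 1 therefore yields

$$\frac{c^2}2\sum_iED_i^r\le H_{t,j}+4\log K+c\sum_iE|D_i|^{r-1}|\Delta_i|.$$

By Young's inequality, $\sum_iED_i^r\lesssim H_{t,j}+\log K+n\|\eta-\eta_{0a}\|_r^r$. Now use $|x_{ia}-\eta_{0a}(W_i)|\le|D_i|+|\Delta_i|$ and minimize over $t,j,\eta$. ∎

**Lemma 3.** *Assume A1 and A2. For every candidate $k$, with $U_k=\sum_iEh_{ik}(W_i)^2$,*

$$\Big|\sum_iE\,h_{ik}(W_i)\{T_i-\theta_0(W_i)\}\Big|\lesssim\sqrt{(1+U_k)(\Lambda_k+nR_n^2)}.$$

**Proof.** Write $h_i=h_{ik}(W_i)$ and $U=U_k$. Both $h_i$ and $x_i$ are determined by the past and $W_i$. By A1 and A2, the pair $\{a,a'\}$ contributes

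$$-\kappa_a\sum_iE\,h_i\{x_{ia}-\eta_{0a}(W_i)\}e_{ia'} \tag{6}$$

to the sum. Either member of the pair may play the role of $a$ in (6).

Fix $\eta\in\Gamma_{t,j}$, and let $\eta=\eta_j,\eta_{j-1},\dots,\eta_1$ be $\eta$ and its successive ancestors. Put $u_l=\eta_l-\eta_l^-$. Since $\Gamma_{t,0}=\{0\}$,

$$x_{ia}-\eta_{0a}(W_i)=x_{ia}-\sum_{l=1}^ju_l(W_i)+(\eta-\eta_{0a})(W_i). \tag{7}$$

Because $U\le4n$, there is $\nu\in\{0,\dots,J\}$ with $2^\nu\le\sqrt{1+U}<2^{\nu+1}$. Let $b_i$ stand for either $x_{ia}$ or $2^{l-1}u_l(W_i)$, so that $|b_i|\le1$. Among the bets on $e_{a'}$ are those with stakes $\pm2^{-\nu}\sqrt\ell\,h_ib_i$, where $\ell=\Lambda_k$ or $\ell=\Lambda_k+H_{t,l}$, respectively. In both cases $\ell\ge\log K$. Applying Lemma 1 to both signs gives

$$\Big|\sum_iE\,h_ib_ie_{ia'}\Big|\le\sqrt\ell\,\big(5\cdot2^\nu+2^{-\nu-1}U\big)\le6\sqrt{\ell(1+U)}.$$

The first two terms on the right of (7) therefore contribute to (6) at most

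$$C\sqrt{1+U}\,\Big(\sqrt{\Lambda_k}+\sum_{l=1}^j2^{-l}\sqrt{H_{t,l}}\Big)$$

in absolute value.

For the last term of (7), replace $e_{ia'}$ by its conditional mean and apply the Cauchy–Schwarz inequality. Its contribution is at most

$$M\sqrt U\,\Big(\sum_iE\,(\eta-\eta_{0a})(W_i)^2\{x_{ia'}-\eta_{0a'}(W_i)\}^2\Big)^{1/2}.$$

By Hölder's inequality and Lemma 2, this is at most

$$C\sqrt{nU}\,\min\big(\|\eta-\eta_{0a}\|_\infty\,\omega_{a',2},\ \|\eta-\eta_{0a}\|_4\,\omega_{a',4}\big).$$

Minimize over $t,j,\eta$ and over the choice of $a$ within the pair. Summing over the pairs completes the proof. ∎

### 4.2 Quadratic loss function.

**Theorem 1.**

**Assumptions.** *A1 and A2 hold, the loss is squared error, and $\gamma_k=1/(16M^2)$.*

**Finite Sample Result.** *We have*

$$E\,d(\hat\psi)\le\min_{(s,\varepsilon)\in\mathcal A_n}\Big\{B_0(s,\varepsilon)+C\frac{\log N_s(\varepsilon)}n\Big\}+C\frac{\log K(n)}n+CR_n^2.$$

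**Asymptotic Implication.** *If $R_n^2=O(\log K(n)/n)$, then the bound has the form (1) for a known nuisance parameter, with leading constant one.*

**Proof.** Fix $k$. Expanding $\|\bar\psi_i+h_{ik}-\psi_0\|_2^2$ gives

$$2\int h_{ik}(\psi_0-\bar\psi_i)\,dP_W=d(\bar\psi_i)-d(\psi_k)+\|h_{ik}\|_2^2.$$

Since $h_{ik}$ is a function of $V$, we may replace $\psi_0$ by $\theta_0$ in this integral. Hence

$$\sum_iEz_{ik}=\frac12\sum_i\{Ed(\bar\psi_i)-d(\psi_k)\}+\frac{U_k}2+\sum_iE\,h_{ik}(W_i)\{T_i-\theta_0(W_i)\}.$$

We have $\gamma_kz_{ik}^2\le h_{ik}(W_i)^2/4$. By (4), the left side is therefore at most $16M^2\Lambda_k+U_k/4$. By Lemma 3, the last sum has absolute value at most $(1+U_k)/4+C(\Lambda_k+nR_n^2)$. The terms in $U_k$ cancel, leaving

$$\sum_i\{Ed(\bar\psi_i)-d(\psi_k)\}\le C(\Lambda_k+nR_n^2).$$

Divide by $n$, use the convexity of $d$, and minimize over $k$. ∎

### 4.3 General loss function.

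The two parts of the next theorem correspond to Theorems 9 and 10 of van der Laan and Dudoit. Part (a) uses the following version of their variance condition.

**A3.** For a known $M_2\ge1$ and every candidate $\psi$,

$$\|L_0(\cdot,\psi)-L_0(\cdot,\psi_0)\|_2^2+\|L_1(\cdot,\psi)-L_1(\cdot,\psi_0)\|_2^2\le M_2\,d(\psi).$$

For instance, A3 holds for classification when $\psi_0$ is the Bayes rule and the conditional class probability is bounded away from $1/2$.

**Theorem 2.**

**Assumptions.** *A1 and A2 hold, and the loss is affine.*

**Finite Sample Result.** *(a) If A3 holds, $0<\delta\le1$ and $\gamma_k=\delta/(32M^2M_2)$, then*

$$E\,d(\hat\psi)\le\min_{(s,\varepsilon)\in\mathcal A_n}\Big\{(1+\delta)B_0(s,\varepsilon)+\frac{CM_2}\delta\Big(\frac{\log N_s(\varepsilon)+\log K(n)}n+R_n^2\Big)\Big\}.$$

*(b) Without A3, the choice $\gamma_k=\min\{1/(8M),\sqrt{\Lambda_k/n}\}$ gives*

$$E\,d(\hat\psi)\le\min_{(s,\varepsilon)\in\mathcal A_n}\Big\{B_0(s,\varepsilon)+C\sqrt{\frac{\log N_s(\varepsilon)+\log K(n)}n}\Big\}+CR_n.$$

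**Proof.** Fix $k$ and put $U'=\sum_iE\{f_{ik}(W_i)^2+h_{ik}(W_i)^2\}$. Then $U_k\le U'\le8n$ and $\sum_iEz_{ik}^2\le2M^2U'$. By the definition of $\hat\psi$,

$$n\{Ed(\hat\psi)-d(\psi_k)\}=\sum_iE\{f_{ik}(W_i)+h_{ik}(W_i)\theta_0(W_i)\}.$$

Thus (4) and Lemma 3 give

$$n\{Ed(\hat\psi)-d(\psi_k)\}\le\frac{\Lambda_k}{\gamma_k}+2M^2\gamma_kU'+C\sqrt{(1+U')(\Lambda_k+nR_n^2)}. \tag{8}$$

Part (b) follows from $U'\le8n$ when $\Lambda_k\le n$. When $\Lambda_k>n$ it is immediate, because $d\le4$.

For (a), add and subtract the coefficients at $\psi_0$ in $f_{ik}$ and $h_{ik}$. Jensen's inequality and A3 give

$$U'\le2M_2n\{Ed(\hat\psi)+d(\psi_k)\}.$$

The last term of (8) is at most $\delta(1+U')/(16M_2)+CM_2(\Lambda_k+nR_n^2)/\delta$. Consequently,

$$(1-\delta/4)\,Ed(\hat\psi)\le(1+\delta/4)\,d(\psi_k)+\frac{CM_2}\delta\Big(\frac{\Lambda_k}n+R_n^2\Big).$$

Finally, $(1+\delta/4)/(1-\delta/4)\le1+\delta$. ∎

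## 5 Asymptotic implications.

### 5.1 Adaptivity to the nuisance classes.

By the entropy of a class at $\varepsilon$ we mean the logarithm of the smallest size of an $\varepsilon$-net contained in it. Let $H\le H'$ be nonincreasing functions from $(0,1]$ to $[0,\infty]$ that vanish at $1$. Define

$$\omega=\min\{2^{-j}:0\le j\le J,\ H'(2^{-j})\le n4^{-j}\},$$

$$\varrho_n^2=\max_{1\le j\le J}4^{-j}\min\Big\{\frac{H(2^{-j})}n,\ \omega^2\Big\}. \tag{9}$$

**Corollary 1.** *Suppose that in each pair one component belongs to a class with supremum norm entropy at most $H$, and the other to a class with supremum norm entropy at most $H'$. Suppose that the chains of minimal nets of these classes are in the list $\mathcal T$. Then*

$$R_n^2\lesssim J^2\varrho_n^2+\log K/n.$$

*Suppose further that $H(\varepsilon)=A_0\varepsilon^{-p}$ and $H'(\varepsilon)=A_0\varepsilon^{-q}$ for $\varepsilon<1$, where $0<p<\infty$ and $p\le q\le\infty$. Then*

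$$R_n^2\lesssim\rho_n^2(p,q)+\log K/n,$$

*with $\rho_n^2(p,q)$ as in (3). The last constant also depends on $A_0$, $p$ and $q$.*

**Proof.** Let $a$ be the component with entropy at most $H$. The net of radius $\omega$ for its partner gives $\omega_{a',2}^2\le2\omega^2+\log K/n$.

Let $j\le J$ be the largest index with $H(2^{-j})\le n\omega^2$. Using level $j$ in the definition of $R^{(a)}$ gives

$$R^{(a)}\le\sum_{l=1}^j2^{-l}\sqrt{H(2^{-l})/n}+\sqrt2\,2^{-j}\omega+\sqrt{\log K/n}.$$

Each summand is at most $\varrho_n$. If $j<J$, then $H(2^{-j-1})>n\omega^2$, so $2^{-j}\omega\le2\varrho_n$. If $j=J$, then $2^{-j}\omega\le1/n$. This proves the first claim.

For powers, $\omega\asymp n^{-1/(2+q)}$. If $p\le2$, then $\varrho_n^2\asymp1/n$. If $p>2$, the maximum in (9) is attained at $2^{-j}\asymp(n\omega^2)^{-1/p}$, and

$$\varrho_n^2\asymp\omega^2(n\omega^2)^{-2/p}\asymp n^{-2(p+q)/(p(q+2))}. \tag{10}$$

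For $p\ne2$ the summands form a geometric progression with ratio different from one. Their sum is then $O(\varrho_n)$, without the factor $J$. ∎

The estimator is not told which listed classes contain the nuisance functions, or which member of a pair is the simpler one. The length of the list enters only through $\log K$.

To compare (2) and (3), note that for $p>2$ their exponents differ by

$$\frac{2(p+q)}{p(q+2)}-\frac2{p+2}-\frac2{q+2}=\frac{4(q-p)}{p(p+2)(q+2)}.$$

For $p\le2$, the rate (2) is slower than $1/n$ exactly when $pq>4$. The gain is therefore a power of $n$ whenever $p<q$ and $pq>4$.

### 5.2 Preliminary nuisance estimators.

**Corollary 2.** *Let $\tilde\eta_a$ be $[0,1]$-valued estimators computed from an independent sample, and add each to $\mathcal T$ as a chain. Conditionally on that sample, Theorems 1 and 2 apply, and*

$$R_n^2\lesssim\sum_{\{a,a'\}}\|\tilde\eta_a-\eta_{0a}\|_4^2\,\|\tilde\eta_{a'}-\eta_{0a'}\|_4^2+\frac{\log K}n.$$

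**Proof.** Let $b\le b'$ be the two $L_4$ errors in a pair, with $b$ belonging to component $a$. The added chains have zero entropy, so

$$R^{(a)}\le b\{b'+(\log K/n)^{1/4}\}\le2bb'+\sqrt{\log K/n}.\qquad∎$$

### 5.3 Example of covering numbers.

**Example 4 (Hölder propensity score).** A Hölder ball of smoothness $\alpha$ on $[0,1]^D$ has supremum norm entropy $O(\varepsilon^{-D/\alpha})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). In Example 2, suppose that $g_0$ lies in such a ball with $\alpha>D/2$. The maps $g\mapsto c/g$ and $g\mapsto c/(1-g)$ are Lipschitz on $[c,1-c]$, so the corresponding nuisance classes have exponent $p<2$. If their chains are listed, Theorem 1 gives

$$E\|\hat\psi-\psi_0\|_2^2\le\min_{s,\varepsilon}\Big\{B_0(s,\varepsilon)+C\frac{\log N_s(\varepsilon)}n\Big\}+C'\frac{\log K(n)}n,$$

where $C'$ also depends on the ball. This holds for all measurable outcome regressions and every distribution of $W$. In the same setting, (2) gives the additional term $n^{-2\alpha/(2\alpha+D)}$.

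## 6 Lower bounds for the nuisance term.

Throughout this section we use Example 1 with $c=1/4$, binary $Y$ and squared error. A *two-candidate problem* specifies a distribution of $W$, a class for each of the two nuisance components, and two candidates $\psi_+,\psi_-$. All of these are known. Its minimax risk is $\inf_{\hat\psi}\sup Ed(\hat\psi)$. The supremum runs over the distributions that have this law of $W$, nuisance functions in the given classes, and $\psi_0\in\{\psi_+,\psi_-\}$.

**Lemma 4.** *Let $b_1,b_2\in(0,1/2]$, $\pi\in[0,1]$ and $n\pi(b_1+b_2)^2\le h<\infty$. There is a two-candidate problem, with $V\sim\mathrm{Bernoulli}(\pi)$, that has the following properties.*

1. *Each nuisance class contains the constant $1/2$ and has at most $e^{h+4}$ elements.*
2. *Every element $\eta$ of the class for component $a$ satisfies $|\eta-1/2|\le b_aV$.*
3. *The minimax risk is at least $\pi b_1^2b_2^2/16$.*

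**Proof.** Put $N=\lceil16e^h\rceil$. Let $W=(V,Z)$, where $Z$ is uniform on $\{-1,1\}^N$ and independent of $V$. For $\sigma=\pm1$ and $1\le u\le N$, define $P_{\sigma,u}$ by

$$g(W)=\frac{1+b_1VZ_u}2,\qquad Q(W)=\frac{1+\sigma b_2V(Z_u-b_1)}2.$$

The two classes consist of the resulting functions $1/(4g)$ and $Q$, respectively, together with $1/2$. Each has at most $2N+1\le35e^h$ elements, and property 2 follows from the formulas. Under $P_{\sigma,u}$ the parameter is $\psi_\sigma(V)=(1-\sigma b_1b_2V)/2$. Hence

$$\|\psi_+-\psi_-\|_2^2=\pi b_1^2b_2^2.$$

Let $P_*$ correspond to $g=Q=1/2$. Using $(1+b_1Z_u)(Z_u-b_1)=(1-b_1^2)Z_u$, we find

$$\frac{dP_{\sigma,u}}{dP_*}=1+VZ_u\xi_\sigma,\qquad \xi_\sigma=\begin{cases}-b_1,&A=0,\\ b_1+\sigma(2Y-1)b_2(1-b_1^2),&A=1.\end{cases}$$

Under $P_*$, the vector $Z$ is independent of $(V,A,AY)$. The product of two such densities with different $u$ therefore has mean one. The square of each has mean at most $1+\pi(b_1+b_2)^2$. For the mixture $\bar P_\sigma=N^{-1}\sum_uP_{\sigma,u}^n$, it follows that

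$$\chi^2(\bar P_\sigma,P_*^n)\le N^{-1}e^{n\pi(b_1+b_2)^2}\le1/16.$$

Each mixture is thus within $1/8$ of $P_*^n$ in total variation. Any test between $\bar P_+$ and $\bar P_-$ then has error probabilities summing to at least $3/4$.

Apply this to the test that picks the candidate nearer to $\hat\psi$. When it errs, $d(\hat\psi)\ge\pi b_1^2b_2^2/4$. The minimax risk is therefore at least $3\pi b_1^2b_2^2/32$. ∎

### 6.1 Supremum norm entropy.

**Theorem 3.**

**Assumptions.** *Let $H\le H'$ and $\varrho_n$ be as in Section 5.1. Assign $H$ to either nuisance component and $H'$ to the other.*

**Finite Sample Result.** *For every $n\ge2$ there is a two-candidate problem whose nuisance classes have supremum norm entropies at most $H+4$ and $H'+4$, and whose minimax risk is at least $\varrho_n^2/256$.*

**Asymptotic Implication.** *For entropy exponents $p\le q$, this lower bound has order $n^{-1}$ if $p\le2$, and $n^{-2(p+q)/(p(q+2))}$ if $p>2$.*

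**Proof.** Let $j$ attain the maximum in (9), and put

$$b=2^{-j},\qquad b'=\max(b,\omega/2),\qquad h=\min\{H(b),n\omega^2/4\},\qquad \pi=\frac h{4nb'^2}.$$

Then $b\le b'\le1/2$, $\pi\le1$ and $n\pi(b+b')^2\le h$.

We have $h\le H(b)$, and we claim that $h\le H'(b')$. If $b'=b$, this follows from $H\le H'$. Otherwise $b'=\omega/2>2^{-J}$, and the minimality of $\omega$ gives $H'(b')>n\omega^2/4\ge h$.

Apply Lemma 4 with amplitude $b$ for the component assigned $H$, and $b'$ for the other. The first class has entropy zero at $\varepsilon\ge b$. At $\varepsilon<b$ its entropy is at most $h+4\le H(\varepsilon)+4$. The same argument applies to the second class. The minimax risk is at least

$$\frac{\pi b^2b'^2}{16}=\frac{b^2h}{64n}\ge\frac{\varrho_n^2}{256}.$$

The orders for powers were computed in the proof of Corollary 1. ∎

Adding $4$ to the entropy bounds changes the upper bounds of Corollary 1 only by $O(1/n)$. In a two-candidate problem $B_0=0$, and one may take $K=O(\log n)$. For $p>2$, Theorems 1 and 3 therefore determine the worst-case minimax risk up to a constant factor: it is (10). For general $H\le H'$ they agree up to a factor $J^2$ and the term $\log K/n$.

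### 6.2 Entropy in the $L_2$ norm.

**Proposition 1.** *For every $p>0$ and $n\ge2$ there is a two-candidate problem in which both nuisance classes have $L_2(P_W)$ entropy at most $\varepsilon^{-p}+4$, and whose minimax risk is at least $n^{-2/(2+p)}/256$.*

**Proof.** Apply Lemma 4 with $b_1=b_2=1/2$, $\pi=n^{-2/(2+p)}$ and $h=n\pi=\pi^{-p/2}$. Both classes lie within $L_2$ distance $\sqrt\pi/2$ of the constant $1/2$, so their entropy vanishes at $\varepsilon\ge\sqrt\pi/2$. At smaller $\varepsilon$ it is at most $h+4\le\varepsilon^{-p}+4$. The minimax risk is at least $\pi/256$. ∎

Thus, under $L_2$ entropy conditions alone, no method can in general improve on the squared estimation error of a single nuisance function. The reason is that two candidates may differ only on a small region in which the nuisance functions cannot be learned. The faster rate (3) requires a stronger condition, and supremum norm entropy provides one.
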